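\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Fb}{\overline F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\He}{\mathrm{He}}

\title{Optimal sample sizes for testing exponential inefficiency \\ in stochastic frontier models under shape restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many observations are needed to test whether inefficiency is exponential in a linear stochastic frontier model. The alternatives lie at total variation distance at least $\delta$ from the exponential family. They have either an increasing mean residual life, or a decreasing mean residual life and a decreasing density. We assume a regular design, bounds on eighth moments, and an inefficiency whose mean and third cumulant stay away from zero. For small $\delta$ and unknown symmetric noise of scale at most $\sigma$, where $\sigma\geq1$, the required sample size is of order $\sigma^{10}\delta^{-6}$ in the first class and $\sigma^{10}\delta^{-4}$ in the second. Both orders are attained by the characteristic function statistic of Meintanis and Papadimitriou, computed with moment estimators and a weight parameter of order $\sigma$. If the noise is known to be normal, then $\sigma^{10}$ becomes $\sigma^8$ and the powers of $\delta$ do not change.
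\end{abstract}

\section{Introduction}

In the stochastic frontier model (SFM) of Aigner et al.\ (1977) and Meeusen and van den Broeck (1977), the log--output of firm $j$ is
\begin{equation}\label{SFM}
Y_j=\beta^\top X_j+v_j-u_j,\qquad j=1,\ldots,n,
\end{equation}
where $X_j\in\mathbb R^d$ is observed and $\beta$ is unknown. The $v_j$ are copies of a symmetric noise $v$, the $u_j$ are copies of an inefficiency $u\geq0$, and all are independent.

We first recall what is known about testing the law of $u$. Wang et al.\ (2011) and Cheng et al.\ (2024) use the distribution function of the residuals, Chen and Wang (2012) use trigonometric moments, and Papadopoulos and Parmeter (2021) compare skewness with kurtosis. Meintanis and Papadimitriou (2022), henceforth MP, start from an equation for the characteristic function (CF) of the exponential law due to Henze and Meintanis (2002), and observe that it survives the addition of symmetric noise. Papadimitriou et al.\ (2022) develop related tests for gamma inefficiency. These papers study null distributions, consistency and simulated power, but to our knowledge none of them gives minimax rates.

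The general theory is pessimistic about such rates. Even when the noise is normal and completely known, a latent density can be tested against Sobolev alternatives only at a rate that is logarithmic in $n$; see Butucea (2007). For unknown symmetric noise, Delaigle and Hall (2016) and Florens et al.\ (2020) use the phase of the CF and odd cumulants for estimation. Alternatives with monotone mean residual life are classical when $u$ is observed directly; see Hollander and Proschan (1975).

In this paper we ask how much any test can gain over the MP statistic. We answer this for two nonparametric classes of laws with monotone mean residual life, under conditions (A1)--(A3) below. The exponential law turns out to be extremal in both classes, in a way that symmetric noise cannot conceal. As a result the smallest detectable total variation distance is polynomial in $n$: at a fixed noise level it is of order $n^{-1/4}$ in one class and $n^{-1/6}$ in the other. The MP statistic with moment estimators attains both rates, and no test improves on them even under normal noise. We also find the exact order of dependence on the noise level.

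Section \ref{sec2} states the main theorem and derives its upper bounds from new inequalities characterizing the exponential law. Section \ref{sec3} proves the lower bounds and gives examples on the role of the assumptions, one of which corrects the claim of MP that their test is consistent against every alternative. Section \ref{sec4} concludes. The inequalities are proved in Appendices \ref{appA} and \ref{appB}.

\section{Goodness--of--fit tests under shape restrictions}\label{sec2}

\subsection{Tests for exponential inefficiency}

Let $F$ be the distribution function of $u$, and write $\Fb=1-F$ and $\pi(x)=\E(u-x)_+$. The mean residual life is $\mu(x)=\pi(x)/\Fb(x)$, $x\geq0$, with $\mu(x)=0$ if $\Fb(x)=0$. Consider the classes
\begin{align*}
\cD&:\ \mu \text{ is nonincreasing and } u \text{ has a nonincreasing density on } (0,\infty),\\
\cI&:\ \mu \text{ is nondecreasing}.
\end{align*}
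The class $\cD$ contains all nonincreasing log--concave densities, such as the half--normal. The class $\cI$ contains the gamma and Weibull laws with shape at most one and all mixtures of exponentials. It also allows an atom of fully efficient firms, as in Kumbhakar et al.\ (2013).

Let $m$ be the mean and $\kappa_j$ the cumulants of $u$, and put
\[
\theta=(\kappa_3/2)^{1/3},\qquad c=m-\theta,\qquad \gamma_j=\kappa_j-(j-1)!\,\theta^j,\qquad
\Delta(u)=\inf_{\vartheta>0}d_{\rm TV}\big(u,{\rm Exp}(\vartheta)\big),
\]
where ${\rm Exp}(\vartheta)$ has mean $\vartheta$. For exponential $u$ we have $\theta=m$, and $c$, $\gamma_j$ and $\Delta(u)$ all vanish.

Fix $M\geq4$, let $\sigma\geq1$, and write $\|Z\|_p=(\E|Z|^p)^{1/p}$. We assume the following.
\begin{itemize}
\item[(A1)] The $X_j$ are nonrandom, their first coordinate is one, and for all $b\in\mathbb R^d$,
\[
\frac1n\sum_j(b^\top X_j)^4\leq M\Big(\frac1n\sum_j(b^\top X_j)^2\Big)^2 .
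\]
\item[(A2)] $m\geq1/M$, $\theta\geq1/M$ and $\|u\|_8\leq M$.
\item[(A3)] $v$ is symmetric about zero and $\|v\|_8\leq2\sigma$.
\end{itemize}
Condition (A1) holds in particular for the location model. Condition (A2) fixes the scale of $u$, so that $\sigma$ bounds the order of the ratio of noise to inefficiency. It also keeps $u$ away from the uniform law, which belongs to $\cD$ but is symmetric. The laws ${\rm Exp}(1)$ and $\mathcal N(0,\sigma^2)$ satisfy (A2) and (A3) with strict inequalities. The CF $\varphi_v$ of the noise is allowed to have zeros.

For $\mathcal C=\cD$ or $\mathcal C=\cI$ we test
\[
\mathcal H_0:\ u \text{ is exponential}\qquad\text{against}\qquad \mathcal H_1:\ u\in\mathcal C \text{ and } \Delta(u)\geq\delta .
\]
Under both hypotheses $\beta$ and the laws of $u$ and $v$ are otherwise unknown, subject to (A2) and (A3). We call this the \emph{symmetric case}. In the \emph{normal case} both hypotheses also require $v$ to be normal, with unknown variance. The \emph{risk} of a test is its largest probability of error under $\mathcal H_0$ plus its largest probability of error under $\mathcal H_1$.

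Let $\widehat Z_j$ be the least squares residuals and $\widehat m_r=n^{-1}\sum_j\widehat Z_j^r$. The moment estimator of $\theta$ is $\widehat\theta=(-\widehat m_3/2)^{1/3}$, and the corresponding standardized residuals are $\widehat Z_j/\widehat\theta-1$. If $C_n+iS_n$ denotes their empirical CF, the MP statistic is
\[
T_{n,\lambda}=n\int_{-\infty}^\infty D_n^2(t)\,e^{-\lambda|t|}\,dt,\qquad D_n(t)=S_n(t)+tC_n(t).
\]
We set $T_{n,\lambda}=0$ if $\widehat\theta\leq0$. In the normal case we use
\[
V_n=\widehat m_4-3\widehat m_2^2-6\widehat\theta^4,
\]
a contrast between kurtosis and skewness of the kind introduced by Papadopoulos and Parmeter (2021).

\begin{thm}\label{main}
Assume {\rm(A1)--(A3)}. Put $k=5$ in the symmetric case and $k=4$ in the normal case, and put $\ell=2$ for $\cD$ and $\ell=3$ for $\cI$.

{\rm(i)} There are $\delta_0>0$ and $C<\infty$ such that, for all $n\geq1$, $\sigma\geq1$ and $0<\delta\leq\delta_0$, every test has risk at least
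\[
1-C\sqrt n\,\delta^{\ell}\sigma^{-k}.
\]

{\rm(ii)} For $0<\alpha<1$ there are $C_\alpha$ and $Q_\alpha$, depending only on $\alpha$, $M$ and $d$, such that the following tests have risk at most $\alpha$ whenever $\sigma\geq1$, $0<\delta\leq1$ and
\[
n\geq C_\alpha\,\sigma^{2k}\delta^{-2\ell}.
\]
In the symmetric case, reject if $\lambda T_{n,\lambda}>Q_\alpha$, for any choice of $\lambda\in[\sigma/M,M\sigma]$. In the normal case, reject if $\sqrt n\,|V_n|>Q_\alpha\sigma^4$.
\end{thm}

Neither test depends on $\delta$ or on the class. Table \ref{tab} summarizes the result.

\begin{table}[h!]
\centering
\caption{Order of the necessary and sufficient sample size under (A1)--(A3), for $\sigma\geq1$ and $\delta\leq\delta_0$}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & class $\cD$ & class $\cI$\\ \hline
symmetric noise & $\sigma^{10}\delta^{-4}$ & $\sigma^{10}\delta^{-6}$\\
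normal noise & $\sigma^{8}\delta^{-4}$ & $\sigma^{8}\delta^{-6}$\\ \hline
\end{tabular}
\end{table}

\subsection{Characterizations of the exponential law}

From now on $a$ and $C$ denote small and large positive constants that may change from line to line. They depend only on $M$, except in Section \ref{upper}, where they may also depend on $d$ and $\alpha$. The population counterpart of $D_n$ is governed by the odd function
\[
B(t)={\rm Im}\big[(1-i\theta t)\,\E e^{it(u-c)}\big],
\]
which vanishes identically under $\mathcal H_0$. The shift $c$ is the bias of the estimated frontier. Because of it the variable $u-c$ need not be nonnegative, and the characterization of Henze and Meintanis (2002) does not apply. The next result takes its place.

\begin{proposition}\label{char}
Let $u$ satisfy {\rm(A2)}. Put $(s,\ell)=(-1,2)$ if $u\in\cD$ and $(s,\ell)=(1,3)$ if $u\in\cI$. Then
\begin{align}
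sB(t)&\geq a\,\Delta(u)^\ell\,t^5\quad(0\leq t\leq a), & s\gamma_5&\geq a\,\Delta(u)^\ell,\label{odd}\\
s\gamma_4&\geq a\,\Delta(u)^\ell.\label{even}
\end{align}
\end{proposition}

The proofs are in the Appendices. Thus among laws in $\cD\cup\cI$ with $\kappa_3>0$ and a finite eighth moment, each of the equations
\[
\kappa_4=6(\kappa_3/2)^{4/3},\qquad \kappa_5=24(\kappa_3/2)^{5/3}
\]
alone characterizes the exponential law. The first is unaffected by normal noise and the second by symmetric noise with five moments.

\subsection{Estimation error and the upper bounds}\label{upper}

\begin{proof}[Proof of Theorem \ref{main}{\rm(ii)}]
Put $Z_j=v_j-u_j+m$, with CF $\varphi$ and empirical CF $\varphi_n$. Then $\widehat Z_j=Z_j-g_j$, where $(g_j)$ is the projection of $(Z_j)$ on the column space of the design. We have $\E\sum_jg_j^2\leq C\sigma^2$, $\|Z_1\|_8\leq C\sigma$ and $\E|\varphi_n(t)-\varphi(t)|^2\leq1/n$. By Markov's inequality and (A1), there is an event of probability at least $1-\alpha/2$ on which
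\[
\Big(\frac1n\sum_jg_j^4\Big)^{1/4}\leq\frac{C\sigma}{\sqrt n},\qquad
\Big|\frac1n\sum_jZ_j^r-\E Z_1^r\Big|\leq\frac{C\sigma^r}{\sqrt n}\quad(r=2,3,4),
\]
\begin{equation}\label{ecf}
\int(1+|t|)^2|\varphi_n(t)-\varphi(t)|^2\,\sigma e^{-\sigma|t|/(2M^2)}\,dt\leq\frac Cn .
\end{equation}
We show that both tests decide correctly on this event.

H\"older's inequality gives $|\widehat m_r-\E Z_1^r|\leq C\sigma^r/\sqrt n$ for $r=2,3,4$. Since $\E Z_1^3=-2\theta^3$, for large $C_\alpha$ we get
\[
\theta/2\leq\widehat\theta\leq2\theta,\qquad|\widehat\theta-\theta|\leq C\sigma^3/\sqrt n .
\]
In the normal case it follows that $|V_n-\gamma_4|\leq C\sigma^4/\sqrt n$. By \eqref{even} it suffices to choose first $Q_\alpha$ and then $C_\alpha$ large.

In the symmetric case let $\widehat\varphi$ be the empirical CF of the $\widehat Z_j$. Then
\[
D_n(\widehat\theta t)={\rm Im}\big[(1+i\widehat\theta t)e^{-i\widehat\theta t}\widehat\varphi(t)\big],\qquad
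{\rm Im}\big[(1+i\theta t)e^{-i\theta t}\varphi(t)\big]=-\varphi_v(t)B(t).
\]
As $\varphi_v$ is real, for $\theta/2\leq\vartheta\leq2\theta$,
\[
\Big|\frac{\partial}{\partial\vartheta}{\rm Im}\big[(1+i\vartheta t)e^{-i\vartheta t}\varphi(t)\big]\Big|
=\vartheta t^2\big|\varphi_v(t)\,\E\sin(t(u-m+\vartheta))\big|\leq C|t|^3 .
\]
Also $|\widehat\varphi(t)-\varphi_n(t)|\leq C\sigma|t|/\sqrt n$. Hence
\begin{equation}\label{rem}
\big|D_n(\widehat\theta t)+\varphi_v(t)B(t)\big|\leq\frac{C\sigma^3|t|^3}{\sqrt n}+C(1+|t|)\Big(\frac{\sigma|t|}{\sqrt n}+|\varphi_n(t)-\varphi(t)|\Big).
\end{equation}
Let $\|\cdot\|_*$ be the $L^2$ norm with weight $\lambda\widehat\theta e^{-\lambda\widehat\theta|t|}$, so that $\lambda T_{n,\lambda}=n\|D_n(\widehat\theta\,\cdot)\|_*^2$. Since $\sigma/(2M^2)\leq\lambda\widehat\theta\leq C\sigma$, \eqref{ecf} shows that the right side of \eqref{rem} has norm at most $C/\sqrt n$. Under $\mathcal H_0$ this gives $\lambda T_{n,\lambda}\leq C$.

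Under $\mathcal H_1$ we use $\varphi_v(t)\geq1-2\sigma^2t^2\geq1/2$ for $|t|\leq1/(2\sigma)$. Integrating \eqref{odd} over $|t|\leq a/\sigma$ gives $\|\varphi_vB\|_*\geq a\delta^\ell\sigma^{-5}$. Therefore
\[
(\lambda T_{n,\lambda})^{1/2}\geq a\sqrt n\,\delta^\ell\sigma^{-5}-C,
\]
and again we choose first $Q_\alpha$ and then $C_\alpha$.
\end{proof}

\begin{rem}
The power statement also holds with parametric bootstrap critical points at a fixed level, after enlarging $C_\alpha$. On the event above, the fitted normal/exponential law with parameters $(\widehat m_2-\widehat\theta^2)_+$ and $\widehat\theta$ satisfies (A2) and (A3) with constant multiples of $M$ and $\sigma$. The bound under $\mathcal H_0$ then shows that the bootstrap critical point of $\lambda T_{n,\lambda}$ is bounded.
\end{rem}

\section{Lower bounds}\label{sec3}

\subsection{Lower bounds for the exponential case}

Matching moments and expanding in Hermite polynomials is a familiar route to lower bounds under normal noise; see Cai and Low (2011) and, for large noise, Bandeira et al.\ (2020). Here we need alternatives whose departure from exponentiality is almost entirely absorbed by the frontier and the noise variance.

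\begin{proof}[Proof of Theorem \ref{main}{\rm(i)}]
\emph{The alternatives.} Let $p>0$ be small. For $\cD$, let $u$ have the nonincreasing log--concave density $(1+p)^{-1}\min(1,e^{p-x})$, $x>0$, and put $\eta=p^4$. This law gives equal mass to $(0,p/2]$ and $(p/2,p]$. Under ${\rm Exp}(\vartheta)$ these masses differ by $(1-e^{-p/(2\vartheta)})^2$, which is at least $ap^2$ if $\vartheta\leq2$. For $\vartheta>2$ the two laws differ by a fixed amount on $(1,\infty)$. Hence $\Delta(u)\geq ap^2$.

For $\cI$, let $u=0$ with probability $p$ and $u\sim{\rm Exp}(1)$ otherwise, and put $\eta=p^3$. Here $\mu\equiv1$ and $\Delta(u)\geq p$.

In both cases (A2) holds for small $p$, and for $\delta\leq\delta_0$ we can choose $p$ with $\Delta(u)\geq\delta$ and $\eta\leq C\delta^\ell$. Moreover $\E e^{zu}=W(z)/(1-z)$, where respectively
\[
W(z)=\frac{1+(e^{pz}-1)/z}{1+p}=1+\frac{p^2z/2+p^3z^2/6}{1+p}+O(p^4),\qquad W(z)=1-pz .
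\]
Thus, as $p\to0$, the terms of degree at least three in $\log W(z)$ sum to $O(\eta)$, locally uniformly in $z$. It follows that $\theta=1+O(\eta)$ and $\log W(z)=cz+\gamma_2z^2/2+O(\eta)$.

\emph{An entire function.} Define
\[
H(z)=(1-\theta z)e^{-cz-\gamma_2z^2/2}\,W(z)-(1-z).
\]
Near zero $1+H(z)/(1-z)=\exp(\sum_{j\geq4}\gamma_jz^j/j!)$, so $H(z)=\sum_{j\geq4}h_jz^j$. The function $H$ is also analytic in $p$ on a small complex disc, on which $|\gamma_2|\leq1/100$ and $|H(z)|\leq Ce^{|z|^2/100}$. For each $z$ we have just seen that $H(z)=O(\eta)$. The Schwarz lemma in the variable $p$ therefore gives $|H(z)|\leq C\eta e^{|z|^2/100}$. Cauchy's estimate on $|z|=7\sqrt j$, with $j!\leq j^j$ and $e^{0.49}/7<1/4$, yields
\begin{equation}\label{coef}
|h_j|\sqrt{j!}\leq C\eta\,4^{-j}.
\end{equation}

\emph{The normal case.} Let $Z\sim\mathcal N(0,1)$, $U\sim{\rm Exp}(\theta)$ and $u$ be independent, and put $\tau^2=\sigma^2+\gamma_2$. Let $f_1$ be the density of $u+\sigma Z$ and $f_0$ that of $S=c+U+\tau Z$. As laws of $\beta^\top X_j-Y_j$, the first belongs to $\mathcal H_1$. The second belongs to $\mathcal H_0$, since $c$ can be absorbed in the intercept.

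The Hermite polynomials satisfy $\|\He_j(Z)\|_2^2=j!$ and $\E[\He_j(Z)e^{zZ}]=z^je^{z^2/2}$. By \eqref{coef}, the series $\Psi=\sum_{j\geq4}h_j\tau^{-j}\He_j(Z)$ has $\|\Psi\|_2\leq C\eta\sigma^{-4}$. Let
\[
J=\int_0^Ue^{-x(1-1/\theta)}\,dx .
\]
This is the likelihood ratio of ${\rm Exp}(\theta)*{\rm Exp}(1)$ to ${\rm Exp}(\theta)$, evaluated at $U$, and $\|J\|_2\leq C$ because $\theta$ is close to one. For imaginary $z$,
\[
\E[J\Psi e^{zS}]=\frac{H(z)}{1-z}\,\E e^{zS}=\E e^{z(u+\sigma Z)}-\E e^{zS}.
\]
By uniqueness of Fourier transforms, $f_1(S)/f_0(S)-1=\E[J\Psi\mid S]$. Since $J$ and $\Psi$ are independent,
\begin{equation}\label{hel4}
\int(\sqrt{f_1}-\sqrt{f_0})^2\leq\int\frac{(f_1-f_0)^2}{f_0}\leq C\eta^2\sigma^{-8}.
\end{equation}

\emph{The symmetric case.} We now move the term of degree four into the noise. Put $\omega=h_4\tau^{-4}$. The series $H(z)-h_4z^4(1-z)$ starts at degree five and obeys \eqref{coef}. The preceding argument therefore gives
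\[
\big\|f_1(S)/f_0(S)-1-\E[\omega\He_4(Z)\mid S]\big\|_2\leq C\eta\sigma^{-5}.
\]
Let $Z_*$ have density $\chi=(1+\omega\He_4/2)^2/(1+6\omega^2)$ with respect to $\mathcal N(0,1)$. It is symmetric, and $\tau Z_*$ satisfies (A3) for small $p$. Hence the density $f_*$ of $c+U+\tau Z_*$ belongs to $\mathcal H_0$, and $f_*(S)/f_0(S)=\E[\chi(Z)\mid S]$. We have
\[
\|\chi(Z)-1-\omega\He_4(Z)\|_2\leq C\omega^2,\qquad\|\chi(Z)-1\|_4\leq C|\omega|,\qquad\omega^2\leq C\eta\sigma^{-5}.
\]
It follows that $\int(f_1-f_*)^2/f_0\leq C\eta^2\sigma^{-10}$ and, by Markov's inequality, $\int_{\{f_*<f_0/2\}}f_0\leq C\omega^4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hel5}
\int(\sqrt{f_1}-\sqrt{f_*})^2\leq2\int\frac{(f_1-f_*)^2}{f_0}+\int_{\{f_*<f_0/2\}}|f_1-f_*|\leq C\eta^2\sigma^{-10}.
\end{equation}

Finally, the total variation distance between the $n$--fold products of two densities $f,g$ is at most $(n\int(\sqrt f-\sqrt g)^2)^{1/2}$, and the risk is at least one minus this distance. So \eqref{hel4} and \eqref{hel5} finish the proof.
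\end{proof}

\subsection{Other alternatives, and the half--normal and gamma cases}

In the symmetric case neither of the two restrictions defining $\cD$ can be dropped. We begin with the monotone density.

\begin{rem}\label{blind}
Let $v\sim\mathcal N(0,\sigma^2)$ and $u=U+U'$, with $U\sim{\rm Exp}(1)$ independent of $U'$, which is uniform on $[0,2p]$. This law is not exponential and has support $[0,\infty)$. Its density is log--concave, so $\mu$ is nonincreasing. However
\[
v-u=-p+(v-U'+p)-U,
\]
and the term in brackets is symmetric. For small $p$ the data thus have a law belonging to $\mathcal H_0$ in the symmetric case, and no test has power exceeding its size.

In the location model with moment estimators, this example satisfies conditions (C1)--(C4) of Proposition 2.1 in MP, yet their limit $\Delta_w$ equals zero. The consistency asserted in the proof of that proposition therefore needs a further assumption. That proof applies the characterization of the exponential law to a shift of $u$, here $u-p$, which takes negative values.
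\end{rem}

A monotone density alone is not enough either, and polynomial rates do not extend to the other two null hypotheses discussed by MP. The proof uses the usual high--frequency perturbation from deconvolution, as in Fan (1991).

\begin{proposition}
Let $f$ be the ${\rm Exp}(1)$, standard half--normal or ${\rm Gamma}(2,1)$ density, let $v\sim\mathcal N(0,1)$, and let $\beta$ be known. For large $n$ there are densities $f_n$, at total variation distance at least $a(\log n)^{-2}$ from every rescaling of $f$, such that the total variation distance between the laws of the sample under $f$ and under $f_n$ tends to zero. The $f_n$ are nonincreasing in the first two cases and log--concave in the last two.
\end{proposition}

\begin{proof}
Put $q=\lceil\log n\rceil$ and $T=12q$. Let $\chi_q$ be the indicator of $[2,5]$ convolved with two uniform densities on $[-1/4,1/4]$ and with $q$ uniform densities on $[-1/(2q),1/(2q)]$. It is symmetric about $7/2$, vanishes outside $[1,6]$ and equals one on $[3,4]$. Its first two derivatives are bounded uniformly in $q$, and its Fourier transform is at most $3(2q/|t|)^q$ in modulus. Set
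\[
f_n=f+g,\qquad g(x)=bT^{-2}\chi_q(x)\sin(T(x-7/2)).
\]
Then $\int g=0$, and $g,g',g''$ are $O(b)$. On $[1,6]$ we have $f>0$, with $f'<0$ in the first two cases and $(\log f)''<0$ in the last two. A small fixed $b>0$ therefore gives densities of the stated shapes.

The Fourier transform of $g$ is bounded, and is $O(3^{-q})$ for $|t|\leq6q$. With $\phi$ the standard normal density, inversion gives $\sup|g*\phi|\leq C3^{-q}$. The integral of $|g*\phi|$ over $|x|>6+2q$ is $O(e^{-2q^2})$. Hence $\int|g*\phi|\leq Cq3^{-q}=o(1/n)$, which proves the claim about the sample.

Let $f_\vartheta(x)=f(x/\vartheta)/\vartheta$ be within distance $T^{-2}$ of $f_n$. Comparing distribution functions at $1$ gives $\vartheta=1+O(T^{-2})$. After integration by parts in the term containing $f-f_\vartheta$,
\[
\int_3^4(f_n-f_\vartheta)(x)\sin(T(x-7/2))\,dx=\tfrac12bT^{-2}+O(T^{-3}).
\]
So the distance is at least $aT^{-2}$.
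\end{proof}

\section{Conclusions}\label{sec4}

Over $\cD$ and $\cI$, and under (A1)--(A3), no test that is valid for symmetric noise can reduce the worst--case sample size of the MP statistic by more than a constant factor, provided that the statistic uses moment estimators and $\lambda$ is of order $\sigma$. Knowing that the noise is normal saves a factor of order $\sigma^2$, and a skewness--kurtosis contrast already achieves this saving. The steep dependence on $\sigma$ agrees with the simulations of MP, where all tests have power near the nominal level when inefficiency is weak.

Our constants are not sharp, and we have not analysed the version of the statistic based on maximum likelihood estimators. The lower bounds apply to it, as they do to every test.

\section*{Appendices}
\appendix

\section{Proof of the inequalities \eqref{odd}}\label{appA}

Step 1 compares $u$ with its equilibrium law, in the manner of Brown (1983) and Pek\"oz and R\"ollin (2011). The remaining steps apply a sign--change argument, in the tradition of Karlin and Novikoff (1963), to a kernel folded about $c$.

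\medskip\noindent\emph{Step 1: the shift $c$ controls $\Delta(u)$.}
Put $\nu_j=\E u^j/j!$ and $r_j=\nu_j/\nu_{j-1}$. Then $r_1=m$, while for $j\geq1$ the ratio $r_{j+1}$ is the average of $\mu$ under the density proportional to $x^{j-1}\Fb(x)$. These densities increase with $j$ in the likelihood ratio order. Also $\mu(0)=m$ in $\cD$ and $\mu(0)\geq m$ in $\cI$. Hence $r_1,\ldots,r_4$ is nonincreasing in $\cD$ and nondecreasing in $\cI$. The identity
\[
\theta^3-m^3=3\nu_2(r_3-r_1)
\]
shows that $c\geq0$ in $\cD$, that $c\leq0$ in $\cI$, and that
\[
\varrho:=|r_2/r_1-1|=m^{-2}\int_0^\infty\Fb\,|\mu-m|\leq C|c|.
\]

Let $\Gamma=\pi/m-\Fb$ on $[0,\infty)$ and $\Gamma=0$ elsewhere. For $x\geq0$ with $\Fb(x)>0$ we have $\Gamma=\pi g$, where $g=1/m-1/\mu$ has constant sign and $|g|$ is nondecreasing. Since $\pi'=-\Fb$ and $\Gamma$ vanishes at $\pm\infty$, the total variation of $\Gamma$ is at most $2\int\Fb|g|$.

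Where $\mu\geq m/2$ we have $|g|\leq2m^{-2}|\mu-m|$. The set $\{\mu<m/2\}$ can be nonempty only in $\cD$, and is then a half--line $(x_1,\infty)$ with $\mu(x_1)=m/2$. A nonincreasing density $f$ satisfies $2f\pi\geq\Fb^2$, that is $\Fb/\mu\leq2f$. Thus
\[
\int_{x_1}^\infty\Fb|g|\leq2\Fb(x_1)=\frac{4\pi(x_1)}m\leq\frac8{m^2}\int_{x_1}^\infty\Fb\,|\mu-m|.
\]
So $\Gamma$ has total variation at most $16\varrho$. Solving $\pi'=\Gamma-\pi/m$ with $\pi(0)=m$ gives
\[
\Fb(x)-e^{-x/m}=\int_0^xm^{-1}e^{-(x-y)/m}\,\Gamma(y)\,dy-\Gamma(x),\qquad x\geq0.
\]
Convolution with a density does not increase total variation, so
\begin{equation}\label{tv}
\Delta(u)\leq d_{\rm TV}(u,{\rm Exp}(m))\leq16\varrho\leq C|c|.
\end{equation}
If $c=0$ then $u$ is exponential and Proposition \ref{char} is trivial. Assume from now on that $c\neq0$.

\medskip\noindent\emph{Step 2: a kernel with one change of sign.}
For $x\in\mathbb R$ and $y>0$ define
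\[
\Pi(x)=\pi(x)-\theta\Fb(x),\qquad K(x)=\Pi(x)-(c-x)_+,\qquad N(y)=K(c+y)-K(c-y).
\]
Note that $\Pi(x)=c-x$ for $x<0$, and that $|N(y)|\leq C(1+y)^{-7}$ by (A2). Let $\psi$ be a sine or a polynomial of degree at most five. Taylor's formula about a point to the left of $\min(0,c)$ gives
\begin{equation}\label{taylor}
\E\big[\psi(u-c)-\theta\psi'(u-c)\big]=\psi(0)+\int_{-\infty}^\infty\psi''(y)K(c+y)\,dy .
\end{equation}
Expanding $(1-i\theta t)\E e^{it(u-c)}$ at zero and using $\gamma_3=0$, we find that for $\psi(y)=y^2,y^3,y^4,y^5$ the left side equals $\gamma_2$, $0$, $\gamma_4+3\gamma_2^2$ and $\gamma_5$, respectively. Taking also $\psi(y)=\sin(ty)$, we obtain
\begin{equation}\label{ident}
\int_0^\infty yN(y)\,dy=0,\qquad\gamma_5=20\int_0^\infty y^3N(y)\,dy,\qquad B(t)=t^5\int_0^\infty w_t(y)\,yN(y)\,dy,
\end{equation}
where $w_t(y)=t^{-2}(1-\sin(ty)/(ty))$.

In both classes $K(c-y)=0$ for $y\geq|c|$, and hence
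\begin{equation}\label{outer}
sN(y)=\Fb(c+y)\rho(y)\quad(y\geq|c|),\qquad\text{where }\rho(y)=s\big(\mu(c+y)-\theta\big)\text{ is nondecreasing}.
\end{equation}
We claim that
\begin{equation}\label{inner}
sN(y)\leq-ay\qquad(0<y<|c|).
\end{equation}
In $\cI$ this is immediate, since $N(y)=-y$ there. In $\cD$ put $G=F+\theta f$, so that $\Pi'=G-1$ on $(0,\infty)$. Concavity of $F$ gives $G(x)\geq F(x+\theta)$. It also shows that the average of $F$ over $[m-y,m+y]$ is nonincreasing in $y\in(0,m]$. Therefore
\begin{equation}\label{avg}
N(y)=\int_{c-y}^{c+y}G-y\geq\int_{m-y}^{m+y}F-y\geq\frac ym\int_0^{2m}F-y=\frac{y\,\pi(2m)}m .
\end{equation}
It remains to see that $\pi(2m)\geq a$. Otherwise, by (A2), there is a weak limit law with $F$ concave on $[0,\infty)$, mean $m>0$, $F(2m)=1$ and $\kappa_3>0$. Concavity gives $F(x)\geq x/(2m)$ on $[0,2m]$, and the value of the mean forces equality. The limit is then uniform, so $\kappa_3=0$, a contradiction. This proves \eqref{inner}.

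Let $y_0=\inf\{y\geq|c|:\rho(y)\geq0\}$, which is finite by \eqref{ident} and \eqref{inner}. Then $sN\leq0$ on $(0,y_0)$ and $sN\geq0$ on $(y_0,\infty)$, and
\[
A:=\int_0^{y_0}y|N(y)|\,dy=\int_{y_0}^\infty y|N(y)|\,dy>0.
\]
Let $\xi$ and $\zeta$ be independent, with density $y|N(y)|/A$ on $(0,y_0)$ and on $(y_0,\infty)$ respectively. Then $\xi<\zeta$, and \eqref{ident} becomes
\begin{equation}\label{repr}
s\gamma_5=20A\,\E(\zeta^2-\xi^2),\qquad sB(t)=At^5\,\E\big[w_t(\zeta)-w_t(\xi)\big].
\end{equation}

\medskip\noindent\emph{Step 3: the size of $A$.}
We show that
\begin{equation}\label{A}
A\geq a|c|^\ell,\qquad\text{and hence, by \eqref{tv},}\qquad A\geq a\,\Delta(u)^\ell .
\end{equation}
By \eqref{inner}, $A\geq a|c|^3$. This settles $\cI$, and also $\cD$ when $c>m/64$.

Let $u\in\cD$ and $c\leq m/64$. The inequality $\pi\leq m\Fb$ gives $mF(x)\leq\int_0^x\Fb\leq x$, so $f\leq1/m$. Consequently $\Pi(x)-x^2/(2m)$ is concave on $[0,\infty)$. Since $\Pi(0)=c$,
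\[
2\Pi(x)-\Pi(2x)\geq c-x^2/m .
\]
Put $x_0=\sqrt{cm}/4\geq2c$ and integrate over $[x_0,2x_0]$. This gives $2\int_{x_0}^{4x_0}|\Pi|\geq3cx_0/4$. For $x\geq x_0$ we have $\Pi(x)=N(x-c)$ and $x-c\geq x_0/2$. Hence $2A\geq3cx_0^2/16=3mc^2/256$, which proves \eqref{A}.

\medskip\noindent\emph{Step 4: the two parts of the kernel do not cancel.}
We show that
\begin{equation}\label{gap}
\E\xi^2\leq C,\qquad\Prob(\zeta-\xi\geq a)\geq a .
\end{equation}
Put $b=1/(12M)$. By the Paley--Zygmund inequality, $\Fb(6b)\geq\Fb(m/2)\geq a$. If $|c|\geq b$ then $A\geq a$, so the density of $\xi$ is at most $C(1+y)^{-6}$, and both claims follow.

Suppose that $|c|<b$. The first claim is clear if $y_0\leq2b$. If $y_0>2b$, integration of \eqref{outer} over $(b,2b)$ gives $A\geq a|\rho(2b)|$. On $(2b,y_0)$ we have $|N(y)|\leq|\rho(2b)|\Fb(c+y)$. Hence
\[
\E\xi^2\leq4b^2+C\int_{2b}^\infty y^3\,\Fb(c+y)\,dy\leq C .
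\]
For the second claim, first let $y_0\geq3b$. By \eqref{outer}, $|N|$ is nonincreasing on $(b,y_0)$. Thus $y|N(y)|\geq\frac12(y+b)|N(y+b)|$ for $y\in(y_0-2b,y_0-b)$, and so $\Prob(\xi\leq y_0-b)\geq1/3$. Now let $y_0<3b$. As $|\rho|$ is nondecreasing beyond $y_0$, we have $(y+b)|N(y+b)|\geq\Fb(6b)\,y|N(y)|$ for $y\in(y_0,y_0+b)$. So $\Prob(\zeta\geq y_0+b)\geq a$, and \eqref{gap} is proved.

\medskip\noindent\emph{Step 5: conclusion.}
The bound on $\gamma_5$ follows from \eqref{repr}, \eqref{A} and \eqref{gap}. For the bound on $B$, fix $R=R(M)$ with $R^2\geq\E\xi^2+1$ and put $\zeta'=\min(\zeta,R+1)$. If $y_0\geq R$ then $\E(\zeta'^2-\xi^2)\geq1$. If $y_0<R$ then $\zeta'-\xi\geq\min(\zeta-\xi,1)$, and \eqref{gap} gives $\E(\zeta'^2-\xi^2)\geq a$.

Let $0<t\leq1/(R+1)$. Then $w_t(\zeta)\geq w_t(\zeta')$, because $\sin x/x$ decreases on $[0,\pi]$ and is less than $\sin1$ afterwards. Also $y^2/6-t^2y^4/120\leq w_t(y)\leq y^2/6$. Therefore
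\[
\E\big[w_t(\zeta)-w_t(\xi)\big]\geq\frac16\,\E(\zeta'^2-\xi^2)-\frac{t^2(R+1)^4}{120}.
\]
This is at least $a$ once $t$ is below a constant depending only on $M$. With \eqref{repr} and \eqref{A}, the proof of \eqref{odd} is complete. \qed

\section{Proof of the inequality \eqref{even}}\label{appB}

We keep the notation of Appendix \ref{appA}.

\medskip\noindent\emph{The class $\cD$.}
Put $L(y)=K(c-y)$, which equals $\int_0^{c-y}G$ for $0<y<c$ and vanishes for $y\geq c$. Apply \eqref{taylor} to $y^2$ and $y^4$. With integrals over $(0,\infty)$, this gives
\begin{equation}\label{g4}
\frac{\gamma_4}{12}=2\int y^2L+\int y^2N-\Big(2\int L+\int N\Big)^2 .
\end{equation}
Here $\int N=A\,\E(\xi^{-1}-\zeta^{-1})\geq0$.

Letting $y\to0$ in the comparison of averages in \eqref{avg} shows that $F(m)\geq1/2$. By concavity, for $0<x<c$,
\[
G(x)\geq F(x+\theta)\geq\frac{x+\theta}{2m}\geq\frac x{2c}.
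\]
Put $I=\int_0^c(c-x)\big(G(x)-x/(2c)\big)\,dx\geq0$. Then $\int L=c^2/12+I$, and
\[
\int y^2L=\frac13\int_0^c(c-x)^3G(x)\,dx\leq\frac{c^4}{120}+\frac{c^2I}3\leq2\Big(\int L\Big)^2 .
\]
Now \eqref{g4} gives $\gamma_4/12\leq\int y^2N=-A\,\E(\zeta-\xi)$, and \eqref{even} follows from \eqref{A} and \eqref{gap}.

\medskip\noindent\emph{The class $\cI$.}
Put $p=1-r_1/r_3\in[0,1)$. We prove the scale--invariant inequality $\gamma_4\geq2\theta^4p^3$, so we may take $r_3=1$. Then $\nu_1=1-p$ and $\nu_2=\nu_3\leq\nu_4$. Since $r_1\leq r_2\leq1$, the number $q=\nu_1-\nu_2$ lies in $[0,p(1-p)]$. Up to terms of degree five,
\[
(1-z)\sum_{j=0}^4\nu_jz^j=1-pz-qz^2+(\nu_4-\nu_3)z^4 .
\]
Taking logarithms and comparing coefficients, we obtain
\[
\theta^3=1-p^3-3pq,\qquad\kappa_4/6=1-p^4-4p^2q-2q^2+4(\nu_4-\nu_3).
\]
Hence
\[
\kappa_4/6-\theta^3\geq p^3(1-p)+(3p-4p^2)q-2q^2 .
\]
The right side is concave in $q$. It equals $p^3(1-p)$ at $q=0$ and $p^2(1-p)^2$ at $q=p(1-p)$, so it is nonnegative. As $0<\theta\leq1$,
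\[
\gamma_4/6\geq\theta^3(1-\theta)\geq\theta^3(1-\theta^3)/3\geq\theta^4p^3/3 .
\]
Finally $p\geq1-r_1/r_2=\varrho/(1+\varrho)\geq\Delta(u)/17$, by \eqref{tv} and $\Delta(u)\leq1$. On the original scale $\theta\geq1/M$, and \eqref{even} follows. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aigner, D., Lovell, C.A.K., Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \emph{J. Econometrics} 6, 21--37.
\item Bandeira, A.S., Niles-Weed, J., Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 25--75.
\item Brown, M. (1983). Approximating IMRL distributions by exponential distributions, with applications to first passage times. \emph{Ann. Probab.} 11, 419--427.
\item Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35, 1907--1930.
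\item Cai, T.T., Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Chen, Y.-T., Wang, H.-J. (2012). Centered-residuals-based moment estimator and test for stochastic frontier models. \emph{Econometric Rev.} 31, 625--653.
\item Cheng, M.-Y., Wang, S., Xia, L., Zhang, X. (2024). Testing specification of distribution in stochastic frontier analysis. \emph{J. Econometrics} 239.
\item Delaigle, A., Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{J. R. Stat. Soc. B} 78, 231--252.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Florens, J.-P., Simar, L., Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. \emph{J. Amer. Statist. Assoc.} 115(529).
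\item Henze, N., Meintanis, S.G. (2002). Goodness-of-fit tests based on a new characterization of the exponential distribution. \emph{Comm. Statist. Theory Methods} 31, 1479--1497.
\item Hollander, M., Proschan, F. (1975). Tests for the mean residual life. \emph{Biometrika} 62, 585--593.
\item Karlin, S., Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251--1279.
\item Kumbhakar, S.C., Parmeter, C.F., Tsionas, E.G. (2013). A zero inefficiency stochastic frontier model. \emph{J. Econometrics} 172, 66--76.
\item Meeusen, W., van den Broeck, J. (1977). Efficiency estimation from Cobb--Douglas production functions with composed error. \emph{Internat. Econom. Rev.} 18, 435--444.
\item Meintanis, S.G., Papadimitriou, C.K. (2022). Goodness-of-fit tests for stochastic frontier models based on the characteristic function. arXiv:2202.13445.
\item Papadimitriou, C.K., Meintanis, S.G., Andrade, B.B., Tsionas, M.G. (2022). Specification tests for normal/gamma and stable/gamma stochastic frontier models based on empirical transforms. arXiv:2212.08867.
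\item Papadopoulos, A., Parmeter, C.F. (2021). Type II failure and specification testing in the stochastic frontier model. \emph{European J. Oper. Res.} 293, 990--1001.
\item Pek\"oz, E.A., R\"ollin, A. (2011). New rates for exponential approximation and the theorems of R\'enyi and Yaglom. \emph{Ann. Probab.} 39, 587--608.
\item Wang, W.S., Amsler, C., Schmidt, P. (2011). Goodness of fit tests in stochastic frontier models. \emph{J. Prod. Anal.} 35, 95--118.
\end{list}

\end{document}
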